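\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Stochastic Nonconvex--(Strongly) Concave Minimax Optimization without Smoothness: The Optimal Dimension Exponents Are $4/5$ and $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Dimension-free guarantees for nonconvex--strongly concave minimax problems have recently been extended from Lipschitz smooth to generalized smooth objectives. We determine the cost of removing smoothness altogether. Let the objective be Lipschitz, nonconvex in $x\in\R^n$, and $\mu$-strongly concave in a dual variable of arbitrary dimension. At any fixed small accuracy, the number of stochastic gradients needed to find a Goldstein stationary point of the primal function is
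\[
\min\{n^{4/5}/\mu,\ n^{6/5}\}
\]
up to logarithmic factors. The complexity is therefore sublinear in $n$ for fixed $\mu>0$ and superlinear for $\mu=0$. The algorithm samples Gaussian vectors centered at a gradient error that it never computes, and uses these samples to correct the error. The lower bound holds for all randomized algorithms.

\section{Introduction}

We study the stochastic minimax problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\Phi(x),\qquad \Phi(x):=\max_{y\in\cY}\cL(x,y),
\end{equation}
where $\cY$ is compact and convex, $\cL$ is nonconvex in $x$ and $\mu$-strongly concave in $y$ with $\mu\ge0$, and only stochastic gradients of $\cL$ are available. In applications such as robust training of ReLU networks, $\cL$ is neither smooth nor weakly convex in $x$.

Under Lipschitz smoothness the strongly concave case is well understood. Stochastic gradient descent ascent finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients \cite{LJJ20}. The dependence on the condition number can be made linear \cite{SAPD}, and this is optimal \cite{ZWY,Zhou}. Xian et al.~\cite{Xian} and Gao and Liu~\cite{GL} obtain the same exponent of $\epsilon$ under generalized smoothness. The analysis in \cite{GL} converts a dual error into a gradient error through the local inequality
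\begin{equation}\label{transfer}
\|\nabla_x\cL(x,y)-\nabla\Phi(x)\|\le\bigl(L_{x,0}+L_{x,1}\|\nabla\Phi(x)\|\bigr)\|y-y^*(x)\|,
\end{equation}
where $y^*(x)$ is the inner maximizer. Weak convexity in $x$ can serve a similar purpose \cite{LJJ25}. All of these bounds are independent of the dimension.

For minimization, smoothness can be dropped completely. Goldstein stationary points \cite{Goldstein} of a Lipschitz function can be found at a dimension-free rate \cite{ZLJSJ}, and the optimal rate is $\Theta(\delta^{-1}\epsilon^{-3})$ \cite{CMO,Kornowski}. For \eqref{problem}, however, nothing like \eqref{transfer} remains, and the partial gradient at a nearly optimal $y$ may say nothing about $\nabla\Phi(x)$. The closest work is that of Shi and Luo~\cite{SL}, who treat Lipschitz minimax problems with constraints using stochastic function values. At fixed accuracy, their bounds for the primal function are $\mathcal O(n^{7/2}m/\mu^2)$ for $\mu>0$ and $\mathcal O(n^{11/2}m)$ for $\mu=0$, where $m$ is the dual dimension.

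We determine the stochastic first-order complexity of \eqref{problem} as a function of $n$ and $\mu$. Theorem~\ref{upper} gives an algorithm that uses $\min\{n^{4/5}/\mu,n^{6/5}\}$ stochastic gradients, up to a factor polynomial in $\log n$, $1/\delta$ and $1/\epsilon$. The bound does not depend on the dual dimension. Theorem~\ref{lower} gives a matching lower bound at constant accuracy. We know of no earlier sublinear upper bound or superlinear lower bound for this setting. The powers of $\delta$ and $\epsilon$ are not optimized.

Several known ideas enter the proofs. The outer loop is the online-to-nonconvex conversion of \cite{CMO}. The inner loop uses two-point Gaussian differences \cite{NS} and the potential argument behind Blackwell approachability \cite{Blackwell}. Producing Gaussians with an unknown mean is reminiscent of the rejection kernels of \cite{BBH}. The lower bound uses rarely revealed information \cite{Arjevani}, random embeddings and a map onto a bounded set \cite{CDHS}, a hidden direction \cite{KS}, randomized telescoping \cite{RG}, and the difficulty of learning from noisy values \cite{Shamir}. The main new ingredients are error feedback with an uncomputed error (Lemmas~\ref{gauss} and~\ref{grad}) and the hard instance with its analysis.

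Section~\ref{prelim} gives the assumptions and the algorithm. Subsection~\ref{subupper} proves the upper bound, and Subsection~\ref{sublower} proves the lower bound.

\medskip
\noindent\textbf{Notation.}
Norms are Euclidean or operator norms, and $\proj_r$ is the projection onto the centered ball of radius $r$. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides a fixed power of $\log n/(\delta\epsilon)$. We assume $n\ge3$ and $\delta,\epsilon\in(0,1/2]$, and set $1/0=\infty$.

\section{Preliminaries and Algorithm}\label{prelim}

With $\partial\Phi$ the Clarke subdifferential, let
\[
\partial_\delta\Phi(x):=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial\Phi(x'),\qquad
\cG_\delta(x):=\dist(0,\partial_\delta\Phi(x)).
\]
The goal is a random point $\widehat x$ with $\E\,\cG_\delta(\widehat x)\le\epsilon$.

\begin{ass}\label{a1}
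$\Phi(0)-\inf\Phi\le\Delta$, where $\Delta>0$.
\end{ass}
\begin{ass}\label{a2}
$\cY$ is a nonempty compact convex subset of a Euclidean unit ball, and $\cL(x,\cdot)$ is $\mu$-strongly concave on $\cY$, where $\mu\in[0,1]$.
\end{ass}
\begin{ass}\label{a3}
$\cL$ is $1$-Lipschitz in $x$ and $1$-Lipschitz in $y$.
\end{ass}
\begin{ass}\label{a4}
A query $(x,y)\in\R^n\times\cY$ returns $G_x(x,y,\xi)$ and $G_y(x,y,\xi)$ for a fresh independent sample $\xi$ from a fixed distribution. Both vectors have second moment at most $1$. The mean of $G_y$ is a supergradient of $\cL(x,\cdot)$ at $y$. The mean of $G_x$ equals $\nabla_x\cL(x,y)$ whenever this gradient exists.
\end{ass}

Other radii and gradient bounds reduce to these by rescaling $x$, $y$ and $\cL$. Assumption~\ref{a3} makes $\Phi$ $1$-Lipschitz. Concavity is required of $\cL$ only, and not of individual samples.

Fix a sufficiently small absolute constant $c_0>0$, and set
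\begin{gather*}
M=\lceil16/\epsilon^2\rceil,\quad K=\lceil16\Delta/(\delta\epsilon)\rceil,\quad D=\delta/(4M),\quad J=\lceil\tfrac15\log_2n\rceil,\quad L=J+2,\\
\iota=c_0\epsilon^2/L^2,\quad \tau=c_0D\epsilon,\quad N=\lceil1/\iota\rceil,\quad \theta=\iota/(N^2L),\quad \sigma=\tau/\sqrt n,\\
\rho_j=\iota\tau2^{-j}n^{-1/5}\ \ (0\le j\le J),\qquad \lambda=\max\{\mu,\rho_J\},\\
S_0=\theta\sigma/L,\qquad S_j=2^{j/2}\sigma\ \ (1\le j\le J+1).
\end{gather*}
Below, $Z\sim\cN(0,I_n)$ and $s$ is uniform on $[0,1]$. For $0\le j\le J$, define
\[
\cL_j(x,y)=\E\,\cL(x+\rho_jZ/\sqrt n,\,y)-\tfrac{\lambda-\mu}{2}\|y\|^2.
\]
This function is $\lambda$-strongly concave in $y$, and $|\cL_j-\cL|\le2\rho_j$. Put $\cL_{J+1}=\cL$ and $\Psi_j=\max_{y\in\cY}\cL_j(\cdot,y)$. Then
\[
\Phi=\sum_{j=0}^{J+1}R_j,\qquad R_0=\Psi_0,\quad R_j=\Psi_j-\Psi_{j-1}.
\]
Each $R_j$ is $2$-Lipschitz, and $|R_{J+1}|\le2\rho_J$. For a given step $d$, write $\overline R(c)=\E R(c+sd+\sigma Z)$.

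\begin{algorithm}[htbp]
\caption{Outer loop}\label{outer}
\begin{algorithmic}[1]
\STATE $x^0=0$.
\FOR{$k=0$ \TO $K-1$}
\STATE $x_0=x^k$, $d_1=0$.
\FOR{$t=1$ \TO $M$}
\STATE $g_t=\textsc{Grad}(x_{t-1},d_t)$, \ $x_t=x_{t-1}+d_t$, \ $d_{t+1}=\proj_D(d_t-Dg_t/\sqrt M)$.
\ENDFOR
\STATE $x^{k+1}=x_M$.
\ENDFOR
\STATE \textbf{Output:} $\widehat x=x^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

The procedure \textsc{Grad} is Algorithm~\ref{inner}. Its subroutine $\textsc{Test}(l,z,e,h)$ first computes $y$ with $\E[\Psi_l(z)-\cL_l(z,y)]\le\iota h$. It then draws $a$ uniformly from $[0,1]$ and
\[
X\sim\cN(z-ahe,\ \rho_l^2I/n),
\]
independently of $y$, and returns $G_x(X,y,\xi)$.

\begin{algorithm}[htbp]
\caption{$\textsc{Grad}(x,d)$}\label{inner}
\begin{algorithmic}[1]
\STATE $e^0=\dots=e^{J+1}=0$.
\FOR{$i=1$ \TO $N$}
\STATE Draw independent uniform $a_0,\dots,a_{J+1}\in[0,1]$ and $c_i\sim\cN(x+\sum_ja_jS_je^j,\ \sigma^2I)$.
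\STATE Draw fresh $s,Z$ and set $z=c_i+sd+\sigma Z$.
\STATE $g_i^0=\textsc{Test}(0,z,e^0,\rho_0S_0)$ and $g_i^{J+1}=0$.
\STATE $g_i^j=\textsc{Test}(j,z,e^j,\rho_jS_j)-\textsc{Test}(j-1,z,-e^j,\rho_jS_j)$ for $1\le j\le J$.
\STATE $e^j\leftarrow e^j+(v_j(c_i)-g_i^j)/N$ for all $j$.
\ENDFOR
\STATE \textbf{Output:} $\proj_1\bigl(N^{-1}\sum_{i,j}g_i^j\bigr)$.
\end{algorithmic}
\end{algorithm}

In Step 7, $v_0(c)=\nabla\overline R_0(c)$. For $j\ge1$, $v_j(c)$ is the approximation of $\nabla\overline R_j(c)$ given by Lemma~\ref{gauss}. These vectors are never computed, and each $e^j$ is stored as a formal linear combination. This suffices because $e^j$ is used only in the means of Gaussian draws, which Lemma~\ref{gauss} implements up to a small error in total variation.

\section{Complexity Analysis}

\subsection{Convergence analysis of the algorithm}\label{subupper}

We use two standard facts about projected stochastic supergradient ascent on $\cY$ with bounded second moments. After $k$ steps, a suitable average of the iterates has expected gap $\mathcal O(1/(\lambda k))$ for a $\lambda$-strongly concave objective \cite{LSB}, and $\mathcal O(1/\sqrt k)$ for a concave objective \cite{NJLS}. One query yields a stochastic supergradient of $\cL_j(z,\cdot)$ with second moment at most $4$.

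\begin{lem}\label{values}
Let $1\le j\le J+1$ and $\eta,\zeta\in(0,1)$. For any $z$, one can estimate $R_j(z)$ within $\eta$, with probability at least $1-\zeta$, using $\mathcal O\bigl((\rho_{j-1}+\eta)/(\lambda\eta^2\zeta^2)\bigr)$ queries.
\end{lem}

\begin{proof}
Compute approximate maximizers $y$ of $\cL_j(z,\cdot)$ and $y'$ of $\cL_{j-1}(z,\cdot)$, with expected gaps at most $\eta\zeta/16$. This costs $\mathcal O(1/(\lambda\eta\zeta))$ queries unless $j=J+1$ and $\mu<\rho_J$. In that case $\lambda=\rho_J$, and the cost $\mathcal O((\eta\zeta)^{-2})$ is again within the bound.

With probability at least $1-\zeta/2$, both gaps are at most $\eta/4$. Since $|\cL_j-\cL_{j-1}|\le4\rho_{j-1}$, both points are then $(\eta+8\rho_{j-1})$-optimal for $\cL_{j-1}(z,\cdot)$. Strong concavity gives
\[
\|y-y'\|^2\le C(\rho_{j-1}+\eta)/\lambda.
\]
Split $\cL_j(z,y)-\cL_{j-1}(z,y')$ as
\[
[\cL_j(z,y)-\cL(z,y)]+[\cL(z,y)-\cL(z,y')]+[\cL(z,y')-\cL_{j-1}(z,y')].
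\]
The middle term is the mean of $\ip{G_y(z,y'+s(y-y'),\xi)}{y-y'}$, whose variance is at most $\|y-y'\|^2$. The first term vanishes if $j=J+1$. Otherwise, up to a known quadratic, it is the mean of $\ip{G_x(z+sW,y,\xi)}{W}$ with $W=\rho_jZ/\sqrt n$, because $\cL(\cdot,y)$ is almost surely differentiable at $z+sW$. This estimator has variance at most $\rho_j^2\le\rho_j/\lambda$. The last term is treated in the same way. Averaging and Chebyshev's inequality finish the proof.
\end{proof}

The next lemma produces Gaussians centered at a multiple of an unknown gradient. The number of value estimates it needs does not depend on $n$.

\begin{lem}\label{gauss}
Fix $d$ and $1\le j\le J+1$. For each $c$ there is a vector $v_j(c)$ with $\|v_j(c)-\nabla\overline R_j(c)\|\le C\theta$ and the following property. For any $\kappa\in\R$, one can sample from a law within total variation $C\theta$ of $\cN(\kappa v_j(c),I)$ using $\widetilde{\mathcal O}\bigl((1+\kappa^2)2^{-j}n^{4/5}/\lambda\bigr)$ queries.
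\end{lem}

\begin{proof}
Draw $s,Z$ and let
\[
\varphi=\frac{R_j(c+sd+\sigma Z)-R_j(c+sd-\sigma Z)}{2\sigma}.
\]
Gaussian integration by parts gives $\E[\varphi Z]=\nabla\overline R_j(c)$. Since $\varphi$ is odd and $2$-Lipschitz in $Z$, Gaussian concentration gives $\E\varphi^4\le C$.

Apply Lemma~\ref{values} twice, with $\eta=\sigma\theta$ and $\zeta=\theta^4/2$. This gives $\widehat\varphi$ with $|\widehat\varphi-\varphi|\le\theta$, except with probability $\theta^4$. Because $\sqrt n\le C2^{-j}n^{4/5}$, the cost is $\widetilde{\mathcal O}(2^{-j}n^{4/5}/\lambda)$. Let $A$ be $\theta\widehat\varphi$ clipped to $[-1,1]$. Clipping changes a number $t$ by at most $t^2$, so
\[
\E(A-\theta\varphi)^2\le C\theta^4.
\]
Define $v_j(c)=\E[AZ]/\theta$. The bound on $v_j(c)$ follows from the inequality $\|\E[XZ]\|\le(\E X^2)^{1/2}$, valid for every scalar random variable $X$.

Let $Z'$ equal $Z$ with probability $(1+A)/2$, and $-Z$ otherwise. Its mean is $\theta v_j(c)$. Its density with respect to $\gamma=\cN(0,I)$ is
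\[
p(z)=1+\tfrac12\bigl(\E[A\mid Z=z]-\E[A\mid Z=-z]\bigr),
\]
so $\|p-1\|_{L^2(\gamma)}\le C\theta$. The density $p'$ of $Z''\sim\cN(\theta v_j(c),I)$ satisfies the same bound. The two laws have equal mass and equal mean. Hence $p-p'$ has no Hermite component of degree $0$ or $1$.

Let $Z_0\sim\gamma$ be independent. The map $z\mapsto(z+\sqrt kZ_0)/\sqrt{k+1}$ acts on densities as the Ornstein--Uhlenbeck operator, which multiplies the component of degree $r$ by $(k+1)^{-r/2}$. Therefore
\[
\mathrm{TV}\bigl(Z'/\sqrt k+Z_0,\ Z''/\sqrt k+Z_0\bigr)\le C\theta/k.
\]
Take independent copies $Z'_1,\dots,Z'_k$ and replace them one at a time by copies of $Z''$. It follows that $(k^{-1/2}\sum_iZ'_i+Z_0)/\sqrt2$ is within $C\theta$ of $\cN(\theta\sqrt{k/2}\,v_j(c),I)$. Choose $k=1+\lceil2\kappa^2/\theta^2\rceil$. Multiplying by a number in $[-1,1]$ and adding independent Gaussian noise gives the required law.
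\end{proof}

\begin{lem}\label{grad}
If $\|d\|\le D$, then $\textsc{Grad}(x,d)$ can be implemented with $\widetilde{\mathcal O}(n^{4/5}/\lambda)$ queries so that its output satisfies $\|g\|\le1$ and
\[
\E\dist(g,\partial_{\delta/2}\Phi(x))\le\frac\epsilon4,\qquad
\E\ip gd\ge\Phi(x+d)-\Phi(x)-\frac{D\epsilon}4.
\]
\end{lem}

\begin{proof}
First suppose that all Gaussian draws are exact. For the output $g'$ of $\textsc{Test}(l,z,e,h)$, integration over $a$ gives
\begin{equation}\label{test}
\E\ip{g'}e=\frac{\E[\cL_l(z,y)-\cL_l(z-he,y)]}{h}\ge\frac{\Psi_l(z)-\Psi_l(z-he)}h-\iota.
\end{equation}

Fix a round $i$ and a level $j$, and condition on the earlier rounds. Write $e=e^j$, $S=S_j$ and $b=z-a_jSe$. The point $b$ is independent of $a_j$, and integration over $a_j$ gives
\begin{equation}\label{virtual}
\E\ip{\nabla\overline R_j(c_i)}e=\E[R_j(b+Se)-R_j(b)]/S.
\end{equation}
For $j=J+1$, the right side is at most $4\rho_J/S_{J+1}\le4\iota$.

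For $j\le J$, put $h=\rho_jS$ and $\psi(t)=\Psi_l(b+te)$. Then
\[
\frac1S\int_0^S\frac{\psi(t)-\psi(t-h)}h\,dt
=\frac1{Sh}\Bigl(\int_{S-h}^S\psi-\int_{-h}^0\psi\Bigr)
\ge\frac{\psi(S)-\psi(0)}S-\rho_j\|e\|.
\]
Combine this with \eqref{test} for $l=j$. If $j\ge1$, do the same for $l=j-1$, traversing the segment in the opposite direction. Comparison with \eqref{virtual} shows that, at every level,
\[
\E\ip{v_j(c_i)-g_i^j}{e}\le C\iota(1+\|e\|).
\]

The vectors $v_j(c_i)-g_i^j$ have second moment at most $C$, so $\E\|e^j\|\le C$ throughout. Each round thus increases $\E\|e^j\|^2$ by at most $C\iota/N+C/N^2$. At the end, $\E\|e^j\|^2\le C\iota$. Let $\bar v=N^{-1}\sum_i\nabla\overline\Phi(c_i)$, which lies in the unit ball. Summing over $j$ gives
\begin{equation}\label{close}
\E\|g-\bar v\|\le CL\sqrt\iota.
\end{equation}

Since $\sum_jS_j\le C\tau$, we have $\E\|c_i-x\|\le C\tau$. For any $c$, Markov's inequality and $\|d\|\le\delta/4$ give
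\[
\dist\bigl(\nabla\overline\Phi(c),\partial_{\delta/2}\Phi(x)\bigr)\le2\,\mathbb P\bigl(\|c+\sigma Z-x\|>\delta/4\bigr)\le8(\|c-x\|+\tau)/\delta.
\]
Moreover,
\[
\ip{\nabla\overline\Phi(c)}d=\E[\Phi(c+d+\sigma Z)-\Phi(c+\sigma Z)]\ge\Phi(x+d)-\Phi(x)-2\|c-x\|-2\tau.
\]
Together with \eqref{close}, these prove both claims with $\epsilon/8$ in place of $\epsilon/4$, if $c_0$ is small.

We now implement the draws. Each has a law $\cN(p+\sum\gamma_{ij}v_j(c_i),\varsigma^2I)$, where $p$, $\varsigma$ and the $\gamma_{ij}$ are known, the sum has at most $NL$ terms, and $|\gamma_{ij}|/\varsigma\le S_j/(N\sigma)$. Divide the variance equally among the terms. It then suffices to draw independently from laws $\cN(\kappa v_j(c_i),I)$ with $|\kappa|\le LS_j/\sigma$.

For $j=0$ we have $|\kappa|\le\theta$, and we use $\cN(0,I)$. For $j\ge1$ we have $\kappa^2\le L^22^j$, so Lemma~\ref{gauss} costs $\widetilde{\mathcal O}(n^{4/5}/\lambda)$ queries. There are at most $3N^2L$ such draws, and their total error is $C\iota$ in total variation. As $\|g\|\le1$, both claims remain valid.

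Finally, $\rho_jS_j\ge\iota\theta\tau^2n^{-4/5}/(2L)$ for $0\le j\le J$. Each maximization inside \textsc{Test} therefore also costs $\widetilde{\mathcal O}(n^{4/5}/\lambda)$ queries.
\end{proof}

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1}--\ref{a4}, Algorithm~\ref{outer} returns $\widehat x$ with $\E\,\cG_\delta(\widehat x)\le\epsilon$ using at most
\[
(1+\Delta)\Bigl(\frac{\log n}{\delta\epsilon}\Bigr)^{C}\min\Bigl\{\frac{n^{4/5}}\mu,\ n^{6/5}\Bigr\}
\]
queries.
\end{theorem}

\begin{proof}
Fix $k$. For $\|w\|\le D$, expanding $\|d_{t+1}-w\|^2$ and summing over $t$ gives $\sum_t\ip{g_t}{d_t-w}\le D\sqrt M$. Choose $w$ of norm $D$ opposite to $\bar g=M^{-1}\sum_tg_t$. By Lemma~\ref{grad},
\[
\E[\Phi(x^{k+1})-\Phi(x^k)]\le-DM\,\E\|\bar g\|+D\sqrt M+DM\epsilon/4.
\]
Every $x_t$ lies within $\delta/4$ of $x^k$, so $\partial_{\delta/2}\Phi(x_t)\subseteq\partial_\delta\Phi(x^k)$. Hence $\E\,\cG_\delta(x^k)\le\E\|\bar g\|+\epsilon/4$. Averaging over $k$ yields
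\[
\E\,\cG_\delta(\widehat x)\le\frac{\Delta}{KDM}+\frac1{\sqrt M}+\frac\epsilon2\le\epsilon.
\]
There are $KM$ calls to \textsc{Grad}, and $\lambda\ge\frac{\iota\tau}2\max\{\mu,n^{-2/5}\}$. This gives the query bound.
\end{proof}

The exponents come from balancing two costs. Ignoring the factors hidden by $\widetilde{\mathcal O}$, a finest smoothing radius $\rho$ makes the Gaussian draws cost $n^2\rho^3/\lambda$ and the inner maximizations cost $1/(\lambda\rho^2)$. These agree at $\rho=n^{-2/5}$. A perturbation of $\Phi$ of size $\rho$ is harmless, which allows $\lambda\ge\rho$ even when $\mu=0$.

\subsection{A matching lower bound}\label{sublower}

The notation of this subsection is independent of the parameters of the algorithm. Let $n$ be large, and set
\[
\ell=\log n,\quad S=n^{-2/5},\quad\alpha=\ell S,\quad B=n^3,\quad t_j=j/B,\quad\nu=n^{-20},\quad m=n^{C_1},
\]
where $C_1$ is a sufficiently large absolute integer. We call a quantity \emph{negligible} if it is smaller than every fixed power of $1/n$.

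Let $F_j:\R^n\to\R^m$, $j\in\mathbb Z$, be independent smooth centered Gaussian fields whose coordinates are independent with covariance $m^{-1}e^{-\|z-z'\|^2/2}$. Call $F$ \emph{regular} if all inner products among the vectors
\[
D^aF_j(z)[w_1,\dots,w_a],\qquad |j|\le4B,\quad\|z\|\le3/S,\quad0\le a\le3,\quad\|w_i\|\le1,
\]
are within $n^{-30}$ of their expectations.

\begin{lem}\label{field}
$F$ is regular with probability $1-o(1)$.
\end{lem}

\begin{proof}
Let $\phi$ be the Hilbert space feature map of the kernel $e^{-\|z-z'\|^2/2}$. Its derivatives of each fixed order have norm at most $C$. The vectors above are the images of the bounded set $\mathcal T=\{D^a\phi(z)[w_1,\dots,w_a]\otimes e_j\}$ under a Gaussian matrix $Q$ with $m$ rows and entries of variance $1/m$.

The set $\mathcal T$ is a union of $\mathcal O(B)$ images, under $C$-Lipschitz maps, of sets of radius $\mathcal O(1/S)$ in $\R^{4n}$. By Dudley's inequality, its Gaussian complexity is $\mathcal O(n)$. The matrix deviation inequality \cite[Theorem 9.1.1]{Vershynin} then gives
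\[
\E\sup_{v\in\mathcal T\pm\mathcal T}\bigl|\|Qv\|-\|v\|\bigr|\le Cn/\sqrt m.
\]
Polarization and Markov's inequality prove the claim.
\end{proof}

Fix one regular realization, and denote its field of index $0$ by $\chi$. This map is deterministic and may be known to the algorithm. It lets a bounded dual variable name a point of $\R^n$.

\begin{lem}\label{decoder}
There are a smooth function $b:\R^m\to[0,1]$ and a smooth map $c$ from a neighborhood of $\operatorname{supp}b$ to $\R^n$ such that:
\begin{enumerate}
\item[(a)] their first two derivatives are bounded by $C$;
\item[(b)] $\|c\|\le2/S$ on $\operatorname{supp}b$;
\item[(c)] $b(\chi(z))=1$ and $c(\chi(z))=z$ whenever $\|z\|\le1/S$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\kappa>0$ be a small absolute constant. Suppose that $\|y-\chi(z)\|<\kappa$ for some $\|z\|\le2/S$, and minimize $\frac12\|y-\chi(c)\|^2$ over $\|c\|\le3/S$. A minimizer satisfies $\|\chi(c)-\chi(z)\|\le2\kappa$, so regularity gives $\|c-z\|\le3\kappa$. On this small ball the Hessian is
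\[
D\chi^\top D\chi-\ip{y-\chi}{D^2\chi}\succeq I/2.
\]
The minimizer $c(y)$ is therefore unique. By the implicit function theorem and the bounds on $D^a\chi$ for $a\le3$, it is smooth and its first two derivatives are bounded by $C$.

Choose a smooth $\beta:\R\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Set
\[
b(y)=\beta\bigl(\|y-\chi(c(y))\|^2/\kappa^2\bigr)\,\beta\bigl(S^2\|c(y)\|^2/4\bigr),
\]
and extend $b$ by zero.
\end{proof}

The next lemma describes the only access to the hidden direction that an algorithm will have.

\begin{lem}\label{info}
Let $u\sim\cN(0,I/n)$. A randomized procedure adaptively makes $k\le n^2$ measurements. For the $i$th, it selects $\|c_i\|\le2/S$ and $r_i\in[S,1]$. With independent standard Gaussians $\zeta_i,\zeta_i'$, let $\sigma_i=\ip u{c_i}+r_i\zeta_i$. The procedure observes
\begin{enumerate}
\item[(a)] $\omega_i=\sigma_i+\zeta_i'$ and the fractional part of $B\sigma_i$;
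\item[(b)] $\sigma_i-\sigma_{i'}$ for every $i'<i$ with $\|c_i-c_{i'}\|\le2\ell$.
\end{enumerate}
It then outputs at most $n^3$ vectors. Suppose that $\E k\le1/(S\ell)$ and $\E\sum_ir_i^{-2}\le4/(S^2\ell^3)$. Then, with probability $1-o(1)$, every output $w$ satisfies $|\ip uw|\le S\|w\|/4$.
\end{lem}

\begin{proof}
Join $i$ and $i'$ if $\|c_i-c_{i'}\|\le2\ell$. Given the random seed, the observations determine $(\sigma_i)$ up to adding an element of $B^{-1}\mathbb Z$ on each connected component. Conversely, such shifts change no observation, and hence no choice made by the procedure. For any representative $(\sigma_i)$, the likelihood of $u$ is thus proportional to
\[
\prod_{\text{components }\mathcal C}\ \sum_{\gamma\in B^{-1}\mathbb Z}\exp\Bigl(-\sum_{i\in\mathcal C}\Bigl[\frac{(\sigma_i+\gamma-\ip u{c_i})^2}{2r_i^2}+\frac{(\omega_i-\sigma_i-\gamma)^2}2\Bigr]\Bigr).
\]
Each summand is a Gaussian function of $\gamma$ with variance at least $S^2/(2n^2)$. By Poisson summation, each sum equals $B$ times the corresponding integral, with negligible relative error uniformly in $u$. Up to such an error, the posterior density is that of $\cN(\widehat u,(nI+\mathsf M)^{-1})$ for some $\widehat u$, where
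\[
w^\top\mathsf Mw=\sum_{\mathcal C}\min_{\gamma\in\R}\sum_{i\in\mathcal C}\bigl[r_i^{-2}(\ip w{c_i}-\gamma)^2+\gamma^2\bigr].
\]
Let $m_1,\dots,m_n$ be the eigenvalues of $\mathsf M$. Since $\E\|u\|^2=1$,
\begin{equation}\label{posterior}
\E\|\widehat u\|^2\le\frac1n\E\sum_l\frac{m_l}{n+m_l}+\frac1n.
\end{equation}

Let $h=\lceil n^{1/5}\rceil$. In each component with more than $h$ vertices, choose a maximal set of \emph{anchors} at pairwise graph distance greater than $2h$. Their graph balls of radius $h$ are disjoint, and each contains at least $h$ vertices. There are therefore at most $k/h$ anchors.

For $i$ in such a component, let $a_i$ be the location of a nearest anchor. In each remaining component, let all $a_i$ equal the location of one fixed vertex. In both cases $\|c_i-a_i\|\le4h\ell$. If $w$ is orthogonal to all anchor locations, then $\ip w{a_i}$ is constant on each component. Using this constant as $\gamma$ gives
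\[
w^\top\mathsf Mw\le\sum_i\bigl[r_i^{-2}\ip w{c_i-a_i}^2+\ip w{a_i}^2\bigr].
\]
By the Courant--Fischer theorem,
\[
\sum_l\frac{m_l}{n+m_l}\le\frac kh+\frac1n\sum_i\Bigl(\frac{16h^2\ell^2}{r_i^2}+\frac4{S^2}\Bigr).
\]
The right side has expectation $\mathcal O(n^{1/5}/\ell)$. Hence \eqref{posterior} gives $\E\|\widehat u\|^2\le CS^2/\ell$, and $\|\widehat u\|\le S/8$ with probability $1-o(1)$.

The covariance of the approximating Gaussian is at most $I/n$. By a union bound, all outputs satisfy
\[
|\ip{u-\widehat u}w|\le\ell\|w\|/\sqrt n\le S\|w\|/8,
\]
except with negligible probability.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $\mu_0,\delta_0,\epsilon_0,c_1>0$ with the following property. Let $n$ be sufficiently large and $0\le\mu\le\mu_0$. For every randomized algorithm making at most
\[
\frac{c_1}{\log^5n}\min\Bigl\{\frac{n^{4/5}}\mu,\ n^{6/5}\Bigr\}
\]
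queries, there is an instance satisfying Assumptions~\ref{a1}--\ref{a4}, with $\Delta=1$ and dual dimension polynomial in $n$, on which $\E\,\cG_{\delta_0}(\widehat x)>\epsilon_0$.
\end{theorem}

In the construction, the dual variable earns a reward by aligning with the vectors $F_j$ in a window of indices. The window moves as $x$ moves along a hidden direction $u$. The primal gradient reveals $u$ only if the dual variable is aligned at an end of the window, and the oracle almost never displays those vectors.

\begin{proof}
Fix $\lambda\in[S,1]$, and put
\[
\Lambda=\frac1{\lambda S},\qquad T=\Bigl\lfloor\frac\Lambda{S\ell^5}\Bigr\rfloor=\Bigl\lfloor\frac{n^{4/5}}{\lambda\ell^5}\Bigr\rfloor.
\]
We construct a $(\lambda/2)$-strongly concave instance that defeats $T$ queries and whose radius, gap, Lipschitz constants and second moments are at most $C$. Rescaling $y$ and $\cL$ by absolute constants and taking $\lambda=\max\{C\mu,S\}$ then proves the theorem.

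\medskip
\noindent\emph{Step 1: the objective.}
Draw $u\sim\cN(0,I/n)$ and $F$ independently. With probability $1-o(1)$, $F$ is regular and $1/2\le\|u\|\le2$. We define the instance on this event. Sums over $j$ range over $|j|\le4B$ unless stated otherwise.

Let $F(z)$ be the matrix with columns $F_j(z)$, and let $E=F(F^\top F)^{-1/2}$. The columns $E_j(z)$ are orthonormal. By regularity, the directional derivatives of $E$ of order at most two have norm at most $C$, and those of $E-F$ have norm at most $\nu$.

Let $\theta(z)=\ip uz$, and let $\bar\theta(z)$ be its projection onto $[-1,1]$. Let $\psi$ equal $1$ on $[-2+\alpha,2-\alpha]$, vanish outside $[-2,2]$, and interpolate linearly in between. For $\|z\|\le1/S$ and $y=(y_0,y_1)\in\R^{2m}$ with $\|y_0\|,\|y_1\|\le3$, define
\begin{gather*}
p_j(z,y_1)=\sqrt B\,\ip{E_j(z)}{y_1},\qquad A_j(z,y)=B^{-1}\sin p_j(z,y_1),\\
A_j'(y)=\epsilon_1B^{-1}b(y_0)\bigl(1-\cos p_j(c(y_0),y_1)\bigr),\\
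f_0(z,y)=-\|y_0-\chi(z)\|-\|y_0-\chi(z)\|^2-\|y_1\|^2,\\
f(z,y)=f_0(z,y)+\theta(z)-\bar\theta(z)+\sum_j\psi(t_j-\bar\theta(z))A_j(z,y)+\sum_jt_jA_j'(y).
\end{gather*}
Here $\epsilon_1\in(0,1/8]$ is an absolute constant chosen below. Outside $\operatorname{supp}b$ we have $A_j'=0$, and we use the convention $c(y_0)=0$.

For the first and second derivatives $\dot p_j,\ddot p_j$ along any unit direction in $(z,y_1)$, the bounds on $E$ give $B^{-1}\sum_j(\dot p_j^2+\ddot p_j^2)\le C$. By Lemma~\ref{decoder} and the Cauchy--Schwarz inequality, $\sum_jt_jA_j'$ has gradient and Hessian of norm at most $C\epsilon_1$. Choose $\epsilon_1$ to make this at most $1/2$. The same calculation shows that, for any index set $\cJ$ and any $|\gamma_j|\le1$,
\begin{equation}\label{blocks}
\Bigl\|\sum_{j\in\cJ}\gamma_j\nabla_yA_j\Bigr\|^2+\Bigl\|\sum_{j\in\cJ}\gamma_j\nabla_yA_j'\Bigr\|^2\le C|\cJ|/B.
\end{equation}
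The Hessian in $y$ of the sum involving $A_j$ has norm at most $1$. Thus $f$ is $(1/2)$-strongly concave and $C$-Lipschitz in $y$. Since $|A_j|\le1/B$ and only $\mathcal O(\alpha B)$ indices lie on the slopes of $\psi$, it is also $C$-Lipschitz in $z$.

Finally, set
\[
q(x)=\sqrt{1+\|x\|^2},\qquad z(x)=\frac{x}{Sq(x)},\qquad \cL\bigl(x,\sqrt{S/\lambda}\,y\bigr)=q(x)+Sf(z(x),y).
\]
The dual domain has radius at most $C$, and $\cL$ is $(\lambda/2)$-strongly concave. Its partial gradients are
\begin{equation}\label{scaling}
\nabla q+\nabla^2q\,\nabla_zf\qquad\text{and}\qquad\Lambda^{-1/2}\nabla_yf.
\end{equation}
Since $\|\nabla q\|,\|\nabla^2q\|\le1$, it suffices to give an oracle for $f$ with second moments at most $C$ in $z$ and $C\Lambda$ in $y$.

\medskip
\noindent\emph{Step 2: the primal function.}
The last sum in $f$ is $(1/2)$-Lipschitz in $y_0$, so the maximizer has $y_0=\chi(z)$. Lemma~\ref{decoder}(c) and the orthonormality of the $E_j(z)$ then separate the maximization over $y_1$. Put
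\[
V(w,t)=\max_p\{w\sin p+\epsilon_1t(1-\cos p)-p^2\},\qquad w\in[0,1],\quad|t|\le4.
\]
The maximand is uniformly strongly concave, and its maximizer lies in $[0,1]$. Hence $V$ is smooth and the resulting $y_1$ is feasible. We obtain $\max_yf(z,y)=H(\theta(z))$, where
\[
H(\theta)=\theta-\bar\theta+B^{-1}\sum_jV(\psi(t_j-\bar\theta),t_j).
\]
For $|\theta|<1$, the derivative of $H$ is a difference of two Riemann sums of $\partial_wV$, one for each slope of $\psi$. Since $V(0,t)=0$,
\[
H'(\theta)=V(1,\theta+2)-V(1,\theta-2)+o(1)
\]
almost everywhere, uniformly in $\theta$. At $w=1$ the maximizer is at least $1/4$, so $\partial_tV(1,t)\ge\epsilon_1(1-\cos\frac14)$. Also $H'=1$ for $|\theta|>1$. Thus $c_2\le H'\le C$ almost everywhere, for an absolute constant $c_2\in(0,1)$.

We have $\Phi(x)=q(x)+SH(\theta(z(x)))$, whose gap is at most $C$. Suppose that $|\theta(z(x))|\le1$. Both $\nabla q=x/q$ and $\nabla^2q=(I-xx^\top/q^2)/q$ are $C$-Lipschitz. Every element of $\partial_\delta\Phi(x)$ therefore has the form
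\[
\frac{x+au}{q(x)}+\mathcal O(\delta+S),\qquad a\in[c_2,C].
\]
Moreover, $\|x+au\|^2/q(x)^2\ge c_2^2/4-CS$. For a small absolute constant $\delta_0$, it follows that
\begin{equation}\label{nonstationary}
|\theta(z(x))|\le1\quad\Longrightarrow\quad\cG_{\delta_0}(x)\ge c_2/4.
\end{equation}

\medskip
\noindent\emph{Step 3: the oracle.}
The \emph{sites} of a query $(z,y)$ are $z$ and $c(y_0)$. The query is \emph{safe} if each site $v$ satisfies $|\theta(v)|\le1/2$ and
\begin{equation}\label{safe}
|\ip{F_j(v)}{y_1}|+\|DF_j(v)^\top y_1\|\le\nu\quad\text{whenever }|j|\le4B\text{ and }|t_j-\theta(v)|\ge2-\alpha.
\end{equation}
At an unsafe query, the oracle returns an exact supergradient in $y$ and the exact gradient in $z$, using zero if the latter does not exist. At a safe query, it returns a proposal and, rarely, a correction.

A \emph{probe} at a site $v$ with resolution $r$ draws $\sigma=\theta(v)+r\zeta$ and $\omega=\sigma+\zeta'$, with independent standard Gaussians $\zeta,\zeta'$. It reports $\omega$. For each index with
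\begin{equation}\label{window}
|t_j-\sigma|\le2-4\ell r,
\end{equation}
it also reports the offset $t_j-\sigma$ and the pair $(F_j(v),DF_j(v))$, with independent $\cN(0,\nu^2/m)$ noise added to every entry of the pair. It reports neither $j$ nor $\sigma$.

Let $r_i=2^{-i}/(4\ell)$ for $0\le i\le I$, where $r_I\in[S,2S)$. Independently for each $i$ and each site, perform a probe of resolution $r_i$ with probability $\pi_i=\ell^2r_i/\Lambda$. For $i=0$, let $\cJ$ consist of all reported indices. For $i\ge1$, draw another standard Gaussian $\zeta''$, and let $\cJ$ consist of the reported indices satisfying
\[
|t_j-\sigma-\sqrt3\,r_i\zeta''|>2-4\ell r_{i-1}.
\]
Probes at $z$ and at $c(y_0)$ contribute, respectively,
\[
\pi_i^{-1}\sum_{j\in\cJ}\widehat{\nabla_yA_j}\qquad\text{and}\qquad\pi_i^{-1}\sum_{j\in\cJ}(\omega+t_j-\sigma)\widehat{\nabla_yA_j'}.
\]
A hat means that the reported pair replaces $(E_j,DE_j)$.

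The $y$-proposal is $\nabla_yf_0$ plus all these contributions. The $z$-proposal is
\begin{equation}\label{zproposal}
\nabla_zf_0+B^{-1/2}\sum_j\cos\bigl(\sqrt B\ip{F_j(z)}{y_1}\bigr)DF_j(z)^\top y_1+\cN(0,I/n).
\end{equation}
In both proposals, the gradient of $\|y_0-\chi(z)\|$ is taken to be zero at its kink.

We now bound the moments at a safe query. Removing the hats changes the $y$-proposal by at most $n^{-10}$ in $L^2$. Also, $\omega+t_j-\sigma=t_j+\zeta'$, and $\zeta'$ is independent of $\cJ$. At level $i$ we have $\E|\cJ|\le CB\ell r_i$. By \eqref{blocks}, the total variance is at most
\[
C\sum_i\ell r_i/\pi_i\le C\Lambda.
\]

Put $\psi_i(t)=\mathbb P(|t-r_i\zeta|\le2-4\ell r_i)$ and $\psi_{-1}=0$. Since $r_i^2+3r_i^2=r_{i-1}^2$, a probe of level $i$ at $v$ satisfies
\[
\mathbb P(j\in\cJ)=\psi_i(t_j-\theta(v))-\psi_{i-1}(t_j-\theta(v))
\]
up to the negligible probability that $|\zeta''|>\ell$. These probabilities telescope to $\psi_I$. Up to negligible errors, $\psi_I(t)$ is $1$ for $|t|\le2-10\alpha$ and $0$ for $|t|\ge2-\alpha$. In the latter range, \eqref{safe} makes the total contribution of the $A_j'$ at most $n^{-10}$. Every remaining discrepancy involves only $\mathcal O(\alpha B)$ indices. By \eqref{blocks}, the difference $\beta_y$ between the supergradient of $f$ and the mean of the proposal satisfies $\|\beta_y\|^2\le C\alpha$.

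The proposal \eqref{zproposal} has second moment at most $C$. By \eqref{safe}, the function $\sum_j(1-\psi(t_j-\theta))A_j$ has Lipschitz constant at most $n^{-11}$ near $z$. Wherever $\nabla_zf$ exists, its difference $\beta_z$ from the mean of \eqref{zproposal} therefore has norm at most $n^{-10}$. Elsewhere set $\beta_z=0$.

Independently, with probability $\pi_*=\alpha/\Lambda$, the oracle adds $(\beta_z,\beta_y)/\pi_*$ to the proposal. The result is unbiased and has the required second moments. Its law depends only on the instance and the current query. Since $T\pi_*\le\ell^{-4}$, no correction occurs with probability $1-o(1)$.

\medskip
\noindent\emph{Step 4: two auxiliary processes.}
In process $\mathsf P$, the algorithm always receives the proposals, with two changes. First, a probe reports all $j\in\mathbb Z$ satisfying \eqref{window}. Second, the sum in \eqref{zproposal} ranges over $j\in\mathbb Z$, and $F_j(z),DF_j(z)$ are replaced by their conditional means given the earlier probes and their true indices. Only finitely many of these means are nonzero.

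Thus $\mathsf P$ accesses $F$ only through adaptively chosen linear measurements with Gaussian noise. Given $u$ and the history, including the $\sigma$'s, the field remains Gaussian. The conditional mean of $(F_j(v),DF_j(v))$ has the form
\begin{equation}\label{regression}
\mathsf K^\top(\Gamma+\nu^2I)^{-1}\mathsf Y.
\end{equation}
Here $\mathsf Y$ stacks the earlier reports of index $j$. The matrices $\Gamma$ and $\mathsf K$ contain values and derivatives of the kernel, among their sites and between their sites and $v$, respectively. All matrices have size polynomial in $n$. The norm of $\mathsf Y$ is polynomially bounded except with negligible probability.

Conditionally on the history, $\ip{F_j(v)}{y_1}$ and each coordinate of $DF_j(v)^\top y_1$ have variance at most $9/m$. Hence, with probability $1-o(1)$,
\begin{equation}\label{prediction}
\text{all these numbers lie within $m^{-1/3}$ of their conditional means,}
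\end{equation}
simultaneously for all queries, both sites, and $|j|\le4B$.

Process $\mathsf P'$ generates the probe reports from their conditional Gaussian laws and computes \eqref{regression} as above. However, it replaces every kernel entry between sites more than $\ell$ apart by zero. The deleted entries are at most $C\ell^2e^{-\ell^2/2}$ and are negligible. All matrices to be inverted remain at least $\nu^2I/2$. Conditional means and covariances therefore change negligibly. The Gaussian laws involved have polynomial dimension and inverse polynomial variance in every direction. Consequently, the joint laws of $u$, the $\sigma$'s and the transcript in $\mathsf P$ and $\mathsf P'$ have total variation distance $o(1)$.

We claim that $\mathsf P'$ can be run using only the observations in Lemma~\ref{info}. The fractional part of $B\sigma$ determines the reported offsets. The differences of the $\sigma$'s determine which reported indices coincide within a connected component, and the truncated covariance requires nothing more. All probes within distance $\ell$ of a query point $z$ belong to one component. Finally, the sum over $j\in\mathbb Z$ in the $z$-proposal is unchanged by a common shift of that component's indices. This proves the claim.

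There are at most $2T(I+1)\le n^2$ probes. Their expected number, and the expected sum of their inverse squared resolutions, are at most
\[
2T\sum_i\pi_i\le\frac1{S\ell^4}\qquad\text{and}\qquad2T\sum_i\frac{\pi_i}{r_i^2}\le\frac4{S^2\ell^3}.
\]
Apply Lemma~\ref{info} to all sites, their pairwise differences, and $z(\widehat x)$. With probability $1-o(1)$ in $\mathsf P'$, and hence in $\mathsf P$,
\begin{equation}\label{geometry}
|\theta(v)|\le\tfrac12,\qquad|\theta(v)-\theta(v')|\le S\|v-v'\|,\qquad|\theta(z(\widehat x))|\le\tfrac12
\end{equation}
for all sites $v,v'$.

\medskip
\noindent\emph{Step 5: returning to the real oracle.}
Consider $\mathsf P$ on the event that \eqref{prediction} and \eqref{geometry} hold, the reports are polynomially bounded, and every probe has $|\zeta|\le\ell$. This event has probability $1-o(1)$. On it, all reported indices satisfy $|j|\le4B$. If a probe of resolution $r\ge S$ within distance $\ell$ of a site $v$ reports index $j$, then
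\[
|t_j-\theta(v)|\le2-4\ell r+\ell r+\ell S<2-\alpha.
\]
An index in \eqref{safe} has therefore been reported only at sites farther than $\ell$ from $v$. Its conditional mean \eqref{regression} is negligible. Together with \eqref{prediction}, this proves that every query is safe, provided $C_1$ is large.

Couple $\mathsf P$ with the real interaction, using the same $u$, $F$, random seed and probes. While the histories agree, \eqref{prediction} and regularity show that the means of their $z$-proposals differ by at most $n^{-10}$, again for large $C_1$. Both proposals have covariance $I/n$. They can thus be coupled throughout with failure probability at most $T\sqrt n\,n^{-10}=o(1)$. At safe queries, the only other difference is a correction, which has total probability $o(1)$.

The real output therefore satisfies $|\theta(z(\widehat x))|\le1/2$ with probability $1-o(1)$. By \eqref{nonstationary} and averaging over $(u,F)$, some fixed instance has $\E\,\cG_{\delta_0}(\widehat x)\ge c_2/8$. This proves the theorem.
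\end{proof}

Since $\cG_\delta$ is nonincreasing in $\delta$, Theorems~\ref{upper} and~\ref{lower} match up to logarithms for every fixed $\delta\le\delta_0$, $\epsilon\le\epsilon_0$ and $\Delta\ge1$, uniformly over $0\le\mu\le\mu_0$. Up to logarithmic factors, the complexity passes from sublinear to superlinear at $\mu=n^{-1/5}$, and strong concavity stops helping below $\mu=n^{-2/5}$. The lower bound uses a large dual dimension and noise restricted only by its second moment. Faster rates may be possible for a fixed dual dimension or an exact oracle.

\end{document}
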